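# Complexity of Regrasping in Robot Manipulation Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a polygonal robot that translates in the plane among polygonal obstacles, which it may not touch, and that carries polygonal objects by rigid grasp. Decision procedures for such problems rest on a reduction property, which replaces a motion in contact by some finite number of transfers. This paper determines the complexity of minimizing that number, all data being given in binary. The problem is PSPACE-complete for one movable object, although feasibility is then decidable in polynomial time. For any fixed number $n\ge2$ of objects it is NEXP-complete, so that, unconditionally, it has no polynomial-time algorithm. With two objects it is also PSPACE-hard to approximate the minimum within a factor $2^{N^{1-\gamma}}$, for any fixed $\gamma>0$, where $N$ is the input length. The lower bounds use a fixed nonconvex robot, nonconvex objects and exponentially narrow passages. They hold on scenes that are all solvable without any object touching an obstacle or another object.

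## I. Introduction

Motion planning among movable obstacles goes back to Wilfong [1], who proved PSPACE-hardness when the number of objects is part of the input. Finite sets of grasps and placements were treated in [2]; there, a plan with the fewest regrasps is a shortest path in a finite graph. For one object with a continuum of grasps and placements, Dacre-Wright, Laumond and Alami [3] obtained decidability from the *reduction property*: a path along which the robot slides on the object, away from the obstacles, can be replaced by finitely many transit and transfer paths. Vendittelli, Laumond and Mishra [4] proposed a decision procedure for $n$ objects on the same basis. Among the questions they raise are the efficient construction of manipulation graphs and the convergence rate of probabilistic planners. Plan existence in more general semi-algebraic domains is studied in [5].

The reduction property says nothing about how many transfers are needed. One might hope to refine the manipulation graph so that it also gives the least number, at least when there are few degrees of freedom. In this paper we show how costly any such refinement must be. For translating polygons with coordinates in binary, deciding whether $K$ transfers suffice is PSPACE-complete with one object and NEXP-complete with two. With two objects, even an approximation within $2^{N^{1-\gamma}}$ is PSPACE-hard. The configuration spaces involved have dimension four and six.

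Regrasping has been studied since [6]. Minimizing the number of grasps in tabletop rearrangement is NP-hard [7], but that result needs an unbounded number of objects. The closest result in fixed dimension that we know concerns minimum-link paths in 3-space, which are NP-hard to compute but admit an approximation scheme [8]. We know of no earlier hardness result for the number of transfers with a fixed number of objects.

Several ideas below have precedents. Computing with the position of a reflected beam is familiar from ray tracing [9] and is also used in [8]. The one-object reduction starts from a theorem of Fearnley and Jurdziński [10]. Tilings are expressed by vanishing sums in [11], and deterministic computation by undirected connectivity in [12]. Our doubling argument for the PSPACE upper bound is in the spirit of [13], [14].

Section II states the problem. Section III builds scenes in which each object behaves as a noisy real register. Section IV derives the lower bounds and Sect. V the matching upper bounds. Section VI discusses the scope of the results, and Sect. VII lists open questions.

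## II. Problem formulation

### A. Configuration space

The robot $R$ and the objects $O_1,\dots,O_n$ are simple polygons that translate in the plane. The obstacles are closed polygonal regions. All coordinates are rational and written in binary. As in [4], a configuration in $\mathcal C=\mathbb R^{2n+2}$ is *admissible* if the robot is disjoint from the obstacles and no two bodies have a common interior point.

### B. Manipulation paths

Along a *transit path* only the robot moves; it may slide along an object. Along a *transfer path* the robot translates rigidly with a fixed nonempty set of at most $m$ objects that it touches. A *manipulation path* is a finite concatenation of admissible paths of these two kinds. Our results hold for every $1\le m\le n$.

### C. The minimum transfer problem

Let $\mathrm{opt}$ denote the least number of transfers in a manipulation path from the start to the goal.

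*Minimum Transfer Problem.* Given a scene, admissible rational configurations $\mathbf q_s,\mathbf q_g$, and an integer $K$ in binary, decide whether $\mathrm{opt}\le K$.

We write $N$ for the bit length of the input.

## III. Computing with the manipulation system

Identify the plane with $\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$, indices being taken modulo 3. For each *type* $i\in\{1,2,3\}$ we use the coordinates
$$X=z_{i-1}-z_{i+1},\qquad Y=z_i .$$
These three coordinate systems have the same orientation.

The robot is the hexagon $\{|z_j|\le200,\ j=1,2,3\}$ with nine teeth. In the coordinates of each type, the side $Y=200$ carries one tooth with tip $(0,210)$, and the side $Y=-200$ carries two teeth with tips $(\pm50,-210)$. Each tooth is an isosceles triangle of base 2. The six teeth of the other two types lie in $|Y|<200$. The robot is thus a fixed 33-gon.

We describe the position of an object by a point $p$ of the parallel plane $p_1+p_2+p_3=1$. Each object has a large hexagonal head. Six small obstacles, facing the midpoints of the sides of the head, confine $p$ to
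$$F=\{p:\ 0\le p_j\le 2/3,\ j=1,2,3\}.$$

### A. Doors

A *door* has a type $i$, parameters $a,b\in[2/3,3/2]$ and a width $0<\varepsilon<1/100$. Put
$$u(z)=z_{i-1}+az_i,\qquad w(z)=z_{i+1}+bz_i .$$
For a robot position $r$, measured from the origin of the door, and an object position $p$,
$$u(r)+w(r)=(a+b-1)r_i,\qquad u(p)+w(p)=1+(a+b-1)p_i. \tag{1}$$
Here $a+b-1\ge1/3$. The cone $V=\{u>0,\,w>0\}$ contains $\{|X|<Y/3\}$ and is contained in $\{|X|<2Y\}$.

The door is the channel $|X|<2000$, $-208<Y<214$, with three features:

- the notch $(-50,-210)+V$ is cut into the floor;
- the obstacle $(0,210)+\{u\ge\varepsilon,\,w\ge\varepsilon\}$ hangs from the ceiling;
- the slot $|X-50|<10$ passes through the floor. It contains a rectangular finger of one object, of width 16, whose top edge is centred at $(50+p_{i-1}-p_{i+1},\,-210+p_i)$.

Consider the robot in the channel, with $|X(r)|\le1000$. The ceiling forces $r_i<4$. The teeth are sharper than $V$, so the upper tooth avoids the hanging obstacle exactly when its tip does, that is, when $\min(u(r),w(r))<\varepsilon$.

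If $r_i>2$, the robot is above the floor and the finger. If $r_i\le2$, both lower tips must be in openings of the floor. Their spacing forces the left tip into the notch, which means $r\in V$. The right tooth is then in the slot, above the top edge of the finger.

Hence the admissible positions are those with
$$2<r_i<4,\ \ \min(u,w)<\varepsilon\qquad\text{or}\qquad p_i\le r_i\le2,\ \ 0<\min(u,w)<\varepsilon, \tag{2}$$
and the robot touches the object exactly when $r_i=p_i$.

Call $\{u\le w\}$ the *entrance side* and $\{u>w\}$ the *exit side*. By (1) and (2), the robot can change sides only through the *threshold* $0<u=w<\varepsilon$.

**Lemma 1.**

(a) *If a transit meets the threshold while the object is at $p$, then $p_i<6\varepsilon$ and $0\le u(p)+w(p)-1<2\varepsilon$.*

(b) *A transfer that begins in the door stays in it. Suppose it moves the object from $p$ to $p'$. If it begins and ends on the entrance side, then $|u(p')-u(p)|<\varepsilon$; the same holds for $w$ on the exit side. If it goes from the entrance side to the exit side, then $0<u(p)+w(p')-1<2\varepsilon$.*

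(c) *When a transit or a transfer changes sides, the value of $u(p)$ at its endpoint on the entrance side is within $10\varepsilon$ of $[1/3,2/3]$.*

(d) *Let $q$ be interior to $F$, with $e=(a+b-1)q_i<2\varepsilon$. While the object rests at $q$, the robot can pass the door without contact. Suppose also that $p,p'$ are interior to $F$, with $u(p)=u(q)$, $w(p')=w(q)$ and $p_i,p_i'>q_i$. Then the robot can pass the door with one transfer, which moves the object along the segments $pq$ and $qp'$.*

*Proof.* (a) On the threshold, $(a+b-1)p_i\le(a+b-1)r_i<2\varepsilon$. Now apply (1).

(b) During a transfer $r_i=p_i\le2/3$, so the second alternative of (2) holds throughout. Thus $u(r)\in(0,\varepsilon)$ on the entrance side and $w(r)\in(0,\varepsilon)$ on the exit side. The vector $s=p-r$ is constant, which gives the first two estimates. Since $s_i=0$, we have $u(s)+w(s)=1$. If $r$ and $r'$ are the initial and final robot positions, then
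$$u(p)+w(p')-1=u(r)+w(r'). \tag{3}$$

(c) When the robot is on the threshold, $p_i<6\varepsilon$, so $1/3-6\varepsilon\le p_{i-1}\le2/3$. At that moment $u(p)$ is within $9\varepsilon$ of $[1/3,2/3]$. By (b), its value at the endpoint differs by less than $\varepsilon$.

(d) Let the robot descend along $u=c$ to the point $u=w=c$, and then climb along $w=c$. If $e/2<c<\varepsilon$, then $r_i>q_i$ throughout, which proves the first claim.

For the second, take $c=e/2$. Grasp the object on the way down, when $r_i=p_i$, and release it on the way up, when $r_i=p_i'$. An object position is determined by its $i$-th coordinate together with either $u$ or $w$. So the object passes through $q$ and ends at $p'$. ∎

### B. Chains of doors

Let $J=[0.49,0.51]$. An *instruction* $(I,f)$ consists of a rational interval $I=[x^-,x^+]\subset J$ and a rational affine map $f$ of slope $\lambda\in[3/4,5/4]$, with $f(I)\subset J$. The *register* of an object is $x(p)=p_1+p_3$.

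For $k=1,\dots,12$, let $h_k$ be a homothety of the line, centred at 1 for odd $k$ and at 0 for even $k$. The successive ratios are
$$\alpha^-,\ 1,\ \frac1{\alpha^-},\ \alpha^+,\ 1,\ \frac1{\alpha^+},\ \frac{\lambda}{f(1)},\ f(1),\ 1,\ 1,\ 1,\ 1,$$
where $\alpha^-=2/(3(1-x^-))$ and $\alpha^+=2/(3x^+)$. We have $\alpha^\pm\in[1.3,1.37]$. Writing $f(1)=f(x)+\lambda(1-x)$ with $x\in I$ shows that $f(1)$ and $\lambda/f(1)$ lie in $[0.84,1.15]$. So all ratios lie in $[2/3,3/2]$.

Starting from $y_1=x$, the iterates $y_{k+1}=h_k(y_k)$ are
$$
\begin{gathered}
y_2=y_3=\tfrac13+\alpha^-(x-x^-),\qquad y_5=y_6=\tfrac23-\alpha^+(x^+-x),\\
y_4=y_7=x,\qquad y_8=f(x)/f(1),\qquad y_9=\dots=y_{13}=f(x).
\end{gathered}\tag{4}
$$
They all lie in $[1/3,2/3]$ if and only if $x\in I$.

Fix a small $\varepsilon>0$, common to the whole scene. The *chain* of $(I,f)$ is a sequence of twelve doors of one object, of types $1,2,3,1,\dots,3$. Set $a_1=1$, let $a_{k+1}$ be the ratio of $h_k$, and let $\mu_k\in[1/2,2]$ be the product of the ratios of $h_k,\dots,h_{12}$. Door $k$ has parameters $a_k$ and $b_k=1/a_{k+1}$, and width $\varepsilon/\mu_k$.

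The linear forms of these doors satisfy
$$u_{k+1}=a_{k+1}w_k,\qquad u_1(p)=w_{12}(p)=x(p).$$
Define $y_k(p)=u_k(p)$ for odd $k$, $y_k(p)=1-u_k(p)$ for even $k$, and $y_{13}(p)=x(p)$. By Lemma 1(a,b), a crossing of door $k$ relates the value $y_k$ on its entrance side to the value $y_{k+1}$ on its exit side by
$$y_{k+1}=h_k\big(y_k+(-1)^ke_k\big),\qquad 0\le\mu_ke_k<2\varepsilon. \tag{5}$$
Composing twelve such relations gives
$$y_{13}=f(y_1)+\sum_{k=1}^{12}(-1)^k\mu_ke_k. \tag{6}$$

### C. Building the scene

A *program* has one or two registers, each with a start value and a goal value in $J$. Each register has a finite list of *private* instructions, nonempty if it is the only register. With two registers there are also two *joint* instructions, named 0 and 1, each made of one instruction per register.

The scene has one object per register. It consists of a large *hall* and of disjoint wide corridors, called *loops*, which leave the hall and return to it. A private instruction has a loop passing through its chain. A joint instruction has a loop passing through its two chains in succession.

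Orient the loops so that all fingers come from the unbounded face of this drawing. This is possible because in all three types of door the finger is on the same side of the direction of travel.

With two objects, place the loops around the hall in the order: joint 0, private loops of $O_1$, joint 1, private loops of $O_2$. In each joint loop, put the chain of $O_1$ on the half nearer to the private loops of $O_1$. The doors of each object are then consecutive along the unbounded face.

Each object can therefore be drawn in that face as a thickened tree joining its head to its fingers, and the two trees are disjoint. It lies in a cavity that leaves room for every $p\in F$ and communicates with the corridors only through the slots. The rest of a bounding box is obstacle.

Apart from the notches and hanging obstacles, everything can be laid out on a grid of polynomial size. The scene is therefore computable in polynomial time, and its bit length depends linearly on that of $\varepsilon$. The robot can touch an object only in a door, so it never touches both objects at once.

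The robot starts and ends in the hall. An object with start or goal value $x$ is placed at
$$\pi(x)=(x-\varepsilon,\ 1-x,\ \varepsilon).$$

### D. Manipulation paths as executions of the program

A *$\delta$-walk* is a sequence of private and joint instructions, each marked forward or backward, together with values $x_0,x_1,\dots$ for each register. A register makes one *step* for each instruction that concerns it. We require the following.

- The first value is the start value, and the last is within $\delta$ of the goal value.
- In a forward step by $(I,f)$, the value $x_{t-1}$ is within $\delta$ of $I$, and the *error* $\xi_t=x_t-f(x_{t-1})$ satisfies $|\xi_t|\le\delta$.
- In a backward step, the same holds with $x_{t-1}$ and $x_t$ exchanged.

The *length* is the total number of steps of all registers. The *net length* is the number of forward steps minus the number of backward steps.

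A *run* is a walk with only forward steps that ends exactly at the goal values and has $|\xi_t|\le12\varepsilon$, with $|\xi_t|\le11\varepsilon$ in the last step of each register. It is *strict* if these inequalities are strict.

Let $C$ be a sufficiently large absolute constant. A walk is *safe* if every argument of a map $f$ lies in its interval $I$, at distance at least $C\varepsilon$ from the endpoints.

**Proposition 2.** *Let the scene have $D$ doors, let $\varepsilon<1/C$, and put $\delta=CD(K+1)\varepsilon$.*

(i) *A manipulation path with at most $K$ transfers yields a $\delta$-walk of length at most $K$ and net length at most $K/6$. If the net length equals $K/6$, this walk is a run.*

(ii) *A safe strict run, or a safe 0-walk, of length $T$ yields a manipulation path with $6T$ transfers.*

(iii) *There is always a manipulation path with $O(1/\varepsilon)$ transfers.*

*In* (ii) *and* (iii)*, the objects touch only the robot, and transits have contact only at their endpoints.*

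*Proof.* (i) *Extracting the walk.* The thresholds cut the robot's free space into cells. Their adjacency graph is a bouquet of cycles with the hall as common vertex.

Replace each transit by a simple path in this graph that uses only thresholds met by the transit. Count a transfer as a crossing if it ends on the other side of its door. We obtain a closed walk in the bouquet, and there are $O(D(K+1))$ crossings and transfers in total.

Split this walk at its visits to the hall. Each excursion either returns through the door by which it left, or *traverses* a loop forward or backward.

During an excursion, define the *reading* of an object as follows. If the loop has no chain of that object, it is $x(p)$. Otherwise it is $x(p)$ before the chain, $(h_k\circ\dots\circ h_1)^{-1}(y_{k+1}(p))$ between doors $k$ and $k+1$, and $f^{-1}(x(p))$ after the chain. By (5) and Lemma 1(b), each crossing or transfer changes the reading by $O(\varepsilon)$.

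In a traversal of the chain, Lemma 1(c) at doors 2 and 5, together with (4), places the reading within $O(D(K+1)\varepsilon)$ of $I$.

In each traversal *select* the first crossing of every door. Let $x_t$ be the register just after the last selected crossing of the object's $t$-th chain. By the preceding estimates, the traversals and these values form a $\delta$-walk.

*Counting transfers.* Fix an object. Suppose it undergoes $K'$ transfers and rests successively at $p^0,\dots,p^{K'}$. Give a crossing of one of its doors the *stamp* $2j$ if it is made in transit with the object at $p^j$, and the stamp $2j-1$ if it is made by the $j$-th transfer. Put a fictitious crossing of type 3 and stamp 0 before the selected ones; note that $p^0_3=\varepsilon$.

Stamps never decrease. Two crossings of different types have different stamps, by Lemma 1(a), because no point of $F$ has two coordinates below $12\varepsilon$.

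Suppose the register makes $T^+$ forward and $T^-$ backward steps. Each step contains eleven changes of type. At least $T^+-T^-$ forward steps do not directly follow a backward step, and each of these begins with a further change, from type 3 to type 1. Hence
$$2K'\ge11(T^++T^-)+(T^+-T^-)=12(T^+-T^-)+22\,T^-.$$
Summing over the objects gives both bounds.

Suppose the net length is $K/6$. Then, for each object, $T^-=0$, $K'=6T^+$, and the selected crossings have stamps $1,2,\dots,2K'$. So the object's position after each selected crossing equals its position before the next one, and (6) holds exactly. This gives $|\xi_t|\le12\varepsilon$.

The last selected crossing is made in transit, with the object at its goal. There $e_{12}=\varepsilon$ by (1), and $\mu_{12}=1$. So the last error is at most $11\varepsilon$ in absolute value.

(ii) For a forward step with error $\xi$, choose $\mu_ke_k=\varepsilon+(-1)^k\xi/12$. In the last step of a register, choose instead $e_{12}=\varepsilon$ and $\mu_ke_k=\varepsilon+(-1)^k\xi/11$ for $k\le11$. In both cases $0<\mu_ke_k<2\varepsilon$, and the sum in (6) equals $\xi$.

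Starting from the current register value, define the numbers $y_k$ by (5). Let $q^0$ be the current position. If door $k$ has type $i$, let $q^k$ be the position with
$$y_k(q^k)=y_k,\qquad (a_k+b_k-1)q^k_i=e_k .$$
Safety and (4) place $q^k$ in the interior of $F$, within $O(\varepsilon)$ of the side $p_i=0$. Its other two coordinates exceed $1/4$. By (1) and (5), $u_k(q^{k-1})=u_k(q^k)$ and $w_k(q^{k+1})=w_k(q^k)$.

By Lemma 1(d), the robot can pass each odd door $k$ with one transfer from $q^{k-1}$ to $q^{k+1}$, and each even door without contact. This takes six transfers. A step without error takes $\pi(x)$ to $\pi(f(x))$, and reversing that motion realizes a backward step.

(iii) Each object has a chain whose first door opens on the hall. Grasp the object on the entrance side of that door, with $u(r)$ equal to half the width. One transfer can then displace it by any vector shorter than a fixed multiple of $\varepsilon$. Repeat this along the segment from its start to its goal. ∎

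## IV. Lower bounds

### A. Counter automata

We describe programs by automata with states $1,\dots,n_q$, an integer bound $Z$ and a real variable $z$. A transition has an integer *guard* $[z^-,z^+]$, an affine map $\varphi$ and an integer *displacement* $d$. Both the guard and its translate by $d$ lie in $[0,Z]$. We allow two kinds of maps:

- *near-translations*, with $|\varphi(z)-z-d|\le\theta$ on $[z^--1,z^++1]$;
- the *contraction* $\varphi(z)=3z/4$, with guard $[0,0]$ and $d=0$.

The start value is within $\theta$ of an integer, and the goal value is an integer. Replacing each $\varphi$ by $z\mapsto z+d$ gives the *integer automaton*.

Encode the configuration $(q,z)$ by
$$x=0.495+\kappa\big((Z+3)q+z\big),\qquad \kappa=\frac1{100(n_q+1)(Z+3)}.$$
A transition from $q$ to $q'$ becomes the instruction $(q,z)\mapsto(q',\varphi(z))$ on $z\in[z^--\frac18,\,z^++\frac18]$.

With two automata, a transition may carry a letter 0 or 1. Both automata must then take transitions with that letter simultaneously and in the same direction. To *read* a letter means to pass through two new states by three identity transitions with guard $[0,Z]$, the middle one carrying the letter.

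For each letter, number the sources of these middle transitions consecutively, and their targets consecutively in the same order. One translation of one interval then implements them all. So two joint instructions suffice.

We always choose the parameters so that $K\ge1$ and
$$(K+1)(\theta+2\delta/\kappa)\le1/16. \tag{7}$$

**Lemma 3.** *Assume* (7)*. Rounding $z$ turns any $2\delta$-walk of length at most $K$ into a sequence of forward and backward moves of the integer automata, from the rounded start to the goal. Conversely, executing at most $K$ forward moves of the integer automata with the real maps, and with errors at most $\delta$, meets the safety condition.*

*Proof.* Before and after a contraction step, in either direction, $|z|\le1/8+2\delta/\kappa$. Any other step differs from an integer translation by at most $\theta+2\delta/\kappa$. So $z$ stays within $1/4$ of an integer, the state is decoded unambiguously, and the rounded values obey the guards and displacements.

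In the converse, contractions only reduce the distance to the integer value. That distance therefore stays at most $1/16$, which leaves a margin $\kappa/16\ge C\varepsilon$. ∎

### B. One object

A *bounded one-counter automaton* has a counter $c\in\{0,\dots,B\}$. Each transition has a guard $g\le c\le g'$ and adds an integer $d$. With all numbers in binary, deciding whether a given configuration $(q_f,c_f)$ is reachable from $(q_0,0)$ is PSPACE-complete [10].

Shrink the guards so that no transition leaves $[0,B]$, and add an idle transition at the target. Let $T$ be the number of configurations. The target is reachable if and only if it is reachable in exactly $T$ moves.

Put $K=6T$ and $S=8T$. Replace each transition by
$$z\mapsto z+Sd+1\quad\text{with guard}\quad[Sg,\ Sg'+S-1].$$
Take the start $(q_0,0)$ and the goal $(q_f,Sc_f+T)$. Here $\theta=0$, and (7) holds for an $\varepsilon$ of polynomial bit length.

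A computation of $T$ moves gives a safe 0-walk, and hence a path with $K$ transfers.

Conversely, a path with at most $K$ transfers gives an integer walk of length at most $6T$. Its net length is congruent to $T$ modulo $8T$, so it equals $T$. By Proposition 2(i), all its steps are forward. After $t$ steps $z=Sc+t$ with $t<S$, so the original guards hold and the target is reachable. We have proved:

**Theorem 1.** *The Minimum Transfer Problem is PSPACE-hard for one object.*

### C. Two objects

To go further we store exponentially many bits in a register, far below the noise level $\varepsilon$. Two objects perform the same computation. The noise can only lower the first register and only raise the second. Reaching both goals will then force the noiseless result to vanish.

*1) A tiling problem.* The following problem is NEXP-complete [15], [16]. Given square tiles with coloured sides and an integer $W\ge2$ in binary, can a $W\times W$ square be tiled so that adjacent sides match and the boundary is white?

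Put $\Lambda=W^2$. Build a finite directed graph, with an initial and a final vertex, whose walks between these vertices list two or more rows of tiles, one tile per edge. Rows are nonempty and of arbitrary length. Each row matches horizontally and has white ends. The first row has white bottom sides and the last has white top sides. Such a graph has polynomial size.

Give each edge $\tau$ two integer labels $\mathrm{bot}_\tau,\mathrm{top}_\tau\in[0,c]$. The bottom sides of the first row and the top sides of the last row get the label 0. Every other bottom or top side gets a positive label that encodes its colour and whether its tile begins a row. For a walk $\tau_0,\dots,\tau_{\Lambda-1}$ from the initial to the final vertex, set
$$P(Y)=\sum_{t=0}^{\Lambda-1}\big(\mathrm{bot}_{\tau_t}Y^t-\mathrm{top}_{\tau_t}Y^{t+W}\big).$$

A tiling gives a walk with $P=0$. Conversely, suppose $P=0$. The first $W$ tiles have bottom label 0, so they belong to the first row. No tile $t\ge W$ belongs to that row, since the earlier tile $t-W$ would then belong to the last row. For $t\ge W$, tile $t$ therefore matches tile $t-W$ vertically, and it begins a row exactly when that tile does. Thus a tiling exists if and only if some such walk has $P=0$.

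*2) The automata.* For an integer $L$ chosen below, put
$$Q=2^L,\quad \lambda=\frac Q{Q-1},\quad \eta=\frac1Q,\quad M=3L(\Lambda+W),\quad S=\Lambda+1 .$$
Number the edges $1,\dots,s$, and give edge $\tau$ the code $0^{\tau-1}1\,0^{s-\tau}$.

The two automata have the same *main part*. For each edge $\tau$ from $v$ to $v'$ it contains the first five rows of the following table.

| From | To | Guard | Map |
|---|---|---|---|
| $v$ | $\mathrm{up}_\tau$ | $[0,\Lambda-1]$ | $z+\eta\,\mathrm{bot}_\tau$, then read the code of $\tau$ |
| $\mathrm{up}_\tau$ | $\mathrm{up}_\tau$ | $[0,SW-1]$ | $\lambda z+S$ |
| $\mathrm{up}_\tau$ | $\mathrm{down}_\tau$ | $[SW,SW+S-1]$ | $z-\eta\,\mathrm{top}_\tau$ |
| $\mathrm{down}_\tau$ | $\mathrm{down}_\tau$ | $[S,SW+S-1]$ | $(z-S)/\lambda$ |
| $\mathrm{down}_\tau$ | $v'$ | $[0,S-1]$ | $\lambda z+1$ |
| final vertex | end | $[\Lambda,\Lambda]$ | $z$ |
| end | end | $[1,\Lambda]$ | $(z-1)/\lambda$ |

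The goal is $(\mathrm{end},0)$. Two modules precede the main part. Each is a state with one cycle and one exit.

- $\mathrm{Shrink}(\beta)$: the cycle applies the contraction and reads $\beta$. The exit is the identity, with guard $[0,0]$.
- $\mathrm{Count}(\beta)$: the cycle applies $z+1$, with guard $[0,M-1]$, and reads $\beta$. The exit is $z-M$, with guard $[M,M]$.

The first automaton starts with $z=\eta$ and goes through $\mathrm{Shrink}(0)$ and $\mathrm{Count}(1)$. The second starts with $z=-\eta$ and goes through $\mathrm{Count}(0)$ and $\mathrm{Shrink}(1)$. Each then enters the main part at the initial vertex.

One *round*, from $v$ to $v'$, takes $\ell=3s+2W+3$ steps. Put
$$T=8M+2+\ell\Lambda+1+\Lambda,\qquad K=12T .$$
We may take $Z=\max(M,SW+S)$ and $\theta=(Z+c+1)/(Q-1)$. Choose $L$ and $\varepsilon$ with
$$Q\ge100\,CD(K+1)^2(Z+c+1),\qquad \varepsilon=\frac{\kappa}{64\,CD(K+1)^2}.$$
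The right side of the inequality is polynomial in $L,W,s,c$, so $L=O(\log(Wsc))$ suffices. All data have polynomial bit length, (7) holds, and $\kappa\eta<\varepsilon$.

Finally we bias the noise. For the first register, subtract $12\varepsilon$ from every encoded map and $\varepsilon$ from the encoded goal. For the second, add the same amounts. We build the scene of this biased program. Its $\delta$-walks are $2\delta$-walks of the unbiased program, so Lemma 3 applies.

*3) The net length is forced.* Consider any integer walk from start to goal, backward moves included. Write $z=t+Sj$ with $0\le t<S$. Assign a height to each configuration of the main part:

- $\ell z$ at a vertex $v$;
- $\ell t+j+k$ at the $k$-th state after $v$ on the way to $\mathrm{up}_\tau$, where $1\le k\le3s+1$ and the last of these states is $\mathrm{up}_\tau$;
- $\ell t+3s+2+2W-j$ at $\mathrm{down}_\tau$;
- $\ell\Lambda+1+\Lambda-z$ at end.

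Every transition of the main part raises the height by one. This part is entered and left only at the initial vertex with $z=0$. Its net length is therefore $\ell\Lambda+1+\Lambda$.

In the same way, the net number of complete codes read is $z$ at a vertex, $t$ during a reading, $t+1$ at $\mathrm{up}_\tau$ and $\mathrm{down}_\tau$, and $\Lambda$ at end. So the main part reads a net number of $\Lambda$ ones and $(s-1)\Lambda$ zeros.

Each Count cycle is traversed a net number of $M$ times. The two automata read the same net number of each letter. Hence each Shrink cycle is also traversed a net number of $M$ times. It follows that the net length is $T$ for each register, and $K/6$ in total.

By Proposition 2(i), a path with at most $K$ transfers therefore yields a run. In this run both automata read $0^M1^M$, followed by the codes of one and the same walk $\tau_0,\dots,\tau_{\Lambda-1}$.

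*4) The exact test.* Without errors or bias, the automata enter the main part with $z=\sigma$ and $z=-\sigma$ respectively, where
$$\sigma=\eta(3/4)^M<\eta\,Q^{-(\Lambda+W)}.$$
Let $\psi(z)=\lambda z+1$. The $W$ downward steps invert the $W$ upward steps, so the round of edge $\tau$ applies
$$z\mapsto\psi\big(z+\eta\,\mathrm{bot}_\tau-\eta\lambda^{-W}\mathrm{top}_\tau\big).$$
The last loop applies $\psi^{-\Lambda}$. The noiseless final values are thus
$$\eta P(1/\lambda)+\sigma\qquad\text{and}\qquad\eta P(1/\lambda)-\sigma. \tag{8}$$

Now express a run of the biased program in terms of the unbiased maps and goal. The first register obeys $x_t=f(x_{t-1})-\nu_t$. Here $\nu_t=12\varepsilon-\xi_t\in[0,24\varepsilon]$, except in the last step, where $\nu_t=11\varepsilon-\xi_t\in[0,22\varepsilon]$. The second register obeys $x_t=f(x_{t-1})+\nu_t'$, with the same ranges.

All maps are increasing, and both registers end at $z=0$. So the first value in (8) is nonnegative and the second is nonpositive. This gives
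$$|P(1/\lambda)|\le\sigma/\eta<Q^{-(\Lambda+W)}.$$
But $Q^{\Lambda+W}P((Q-1)/Q)$ is an integer, so $(Q-1)/Q$ is a root of $P$. If $P$ were nonzero, $Q$ would divide its leading coefficient, whose absolute value is at most $c<Q$. Hence $P=0$ and a tiling exists.

Conversely, suppose a tiling exists, and follow the corresponding transitions. The values (8) are $\pm\sigma$. For each register, use the same positive deviation $\nu$ in all steps, chosen so that the accumulated deviation is exactly $\kappa\sigma$. The last step contributes with coefficient 1, so $\nu\le\kappa\sigma<\varepsilon$. This is a strict run, and it is safe by Lemma 3. Proposition 2(ii) gives a path with $K$ transfers. We have proved:

**Theorem 2.** *The Minimum Transfer Problem is NEXP-hard for two objects.*

### D. Approximation

Consider a deterministic machine with a queue of exactly $b$ bits. At each step it removes the front bit and appends a bit. It can simulate a space-bounded Turing machine by circulating the tape, so acceptance is PSPACE-hard when the machine and the initial queue form the input. We may assume that there is one accepting configuration and that it has no successor.

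Store the queue as an integer $c_1<2^b$, and use a second counter $c_2$, initially zero. To simulate a step, test whether $c_1\ge2^{b-1}$ and, if so, subtract $2^{b-1}$. Move $c_1$ into $c_2$ one unit at a time, move it back while doubling, and add the new bit. This is a deterministic two-counter machine with counters in $[0,2^b]$.

Our first automaton holds its control state and $c_1$. The second has a single state and holds $c_2$. It has one transition per letter, each encoded directly as an instruction. Letter 0 is $z+1$, with guard $[0,2^b-1]$. Letter 1 is the identity, with guard $[0,0]$.

The first automaton increments $c_2$ by reading 0, and tests it for zero by reading 1. It decrements a positive $c_2$ by a reading of 0 whose middle transition is oriented the other way.

The undirected graph of integer configurations is then the configuration graph of the two-counter machine, with some edges subdivided and some dead ends attached. Every machine configuration has at most one successor, and the accepting one has none. So the property of leading to acceptance is preserved along edges in both directions. Hence start and goal are connected exactly when the machine accepts.

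Let $N_0$ be the length of the machine's description and input, and take $\varepsilon=2^{-k}$. If the machine accepts, there is a safe 0-walk. Proposition 2(ii) gives $\mathrm{opt}\le K_0$, where $K_0=2^{\mathrm{poly}(N_0)}$ does not depend on $k$.

If the machine does not accept, Proposition 2(i) and Lemma 3 give $\mathrm{opt}>K$ for every $K$ satisfying (7) with $\theta=0$. Thus $\mathrm{opt}\ge2^{k/2-\mathrm{poly}(N_0)}$.

The instance has length $N\le k\cdot\mathrm{poly}(N_0)$. Taking $k$ to be a sufficiently high power of $N_0$ gives:

**Theorem 3.** *For every fixed $\gamma>0$, given a solvable instance with two objects and an integer $K_0$, it is PSPACE-hard to distinguish $\mathrm{opt}\le K_0$ from $\mathrm{opt}>2^{N^{1-\gamma}}K_0$.*

## V. Upper bounds

### A. Any number of objects

Triangulate all bodies. Admissibility and contact are then determined by the signs of polynomially many affine functions on $\mathcal C$. Each transit or transfer lies in a two-dimensional plane, on which these functions define polynomially many convex cells.

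Such a path can be replaced by a polygonal one with polynomially many vertices, consecutive vertices lying in equal or incident cells. Indeed, a segment joining two incident cells lies in their union.

For each of at most $2K+1$ transits and transfers, guess the grasped objects and the sign vectors of the vertices. Admissibility, contact and incidence can be checked on the signs. What remains is a system of linear equations and strict inequalities of size $K\cdot\mathrm{poly}(N)$, which linear programming decides. The problem is therefore in NEXP.

### B. One object

We reduce the problem to computing a power of a relation on the real line. We then show that this power has only exponential size. A set is *semilinear* if it is a finite Boolean combination of rational half-spaces.

*1) The regrasp relation.* Let $p$ be the position of the object and $s$ the relative position of the robot. The values of $s$ giving contact without overlap form polynomially many points and open segments. For each such $s$, call a connected component of the admissible positions $p$ a *leaf*. Two contact configurations are joined by a transfer exactly when they are in the same leaf.

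The admissible $p$ form a union of cells in an arrangement of lines. These lines have fixed directions, and their offsets are affine in $s$. The combinatorial type of the arrangement is determined by the signs of polynomially many affine functions of $s$, one for each parallel pair or triple of lines.

Cut the segments where these signs change. Over each resulting piece, the leaves form polynomially many families, each described by a fixed list of sign vectors. Lay out one copy of the piece per family on the real line, with disjoint closures. This identifies the set of leaves with a bounded set $\mathcal L$ made of polynomially many open intervals and isolated points.

Let $E\subset\mathcal L^2$ be the set of pairs of leaves joined by a transit. It is reflexive and symmetric. The preceding argument, with $p$ as the parameter, gives a linear formula of polynomial size for connectivity by transit. Eliminating a fixed number of variables, we obtain $E$ in polynomial time as a union of cells of a line arrangement $\mathcal A$.

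We obtain likewise the sets $\mathcal L_s,\mathcal L_g$ of leaves accessible by transit from $\mathbf q_s,\mathbf q_g$. The case $K\le1$, and the case where one transit suffices, can be decided directly. Otherwise, $\mathrm{opt}\le K$ exactly when the relational power $E^{K-1}$ meets $\mathcal L_s\times\mathcal L_g$.

*Every fibre $E_x=\{y:(x,y)\in E\}$ is open in $\mathcal L$.* To see this, suppose a transit ends at $(p,s)$, with $s$ in an open piece. The robot does not touch the obstacles, so it can slide on to any nearby $s'$ in that piece. The nonzero signs at $p$ do not change. The old and new sign vectors are thus equal or incident, and they belong to the same family.

In particular, each interval of $\mathcal L$ lies in one class of the transitive closure of $E$. This is the reduction property of [3]. It makes feasibility a search in a graph of polynomial size.

*2) A finite set meeting all fibre components.* Let $\Sigma$ consist of the endpoints and isolated points of $\mathcal L$, and of the coordinates of the vertices of $\mathcal A$.

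Suppose there is a sequence of $K$ leaves from $\mathcal L_s$ to $\mathcal L_g$, consecutive ones being related by $E$. Fixing the cells involved gives a linear system, which has a solution of bit length $\mathrm{poly}(N,K)$. For a suitable $\Delta=2^{-\mathrm{poly}(N,K)}$, each term of that solution is either in $\Sigma$ or at distance at least $\Delta$ from it.

We may therefore delete from $\mathcal L$ all points whose distance to $\Sigma$ lies in $(0,\Delta)$. Let $\tilde E$ be the restriction of $E$ to the remaining set.

**Lemma 4.** *There is a set $G$ of $2^{\mathrm{poly}(N)}$ points that meets every connected component of every fibre of $\tilde E^k$, for all $k\ge1$.*

*Proof.* For a sufficiently small $\rho=2^{-\mathrm{poly}(N)}$, let $G$ consist of $\Sigma$ and of those points
$$y_0\pm\Delta(1+\rho)^j,\qquad y_0\in\Sigma,\ j\ge0,$$
that lie in the convex hull of $\mathcal L$. Its size is $2^{\mathrm{poly}(N)}$, since $K\le2^N$.

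A fibre of $\tilde E^k$ is a union of fibres of $\tilde E$, so it suffices to treat $k=1$. Let $H$ be a component of $\tilde E_x$ that avoids $\Sigma$. If $H$ is not a whole component of $E_x$, it contains a boundary point of the deleted open set, and this point is in $G$.

Otherwise $H$ is an open interval $(y^-,y^+)$, and the points $(x,y^\pm)$ lie on two distinct nonvertical lines of $\mathcal A$.

- If these lines meet at $(x_0,y_0)$, then $y^+-y^-$ and $|y^\pm-y_0|$ are multiples of $|x-x_0|$, by factors of polynomial bit length. The first factor is nonzero.
- If they are parallel, then $y^+-y^-\ge2^{-\mathrm{poly}(N)}$, and we take any $y_0\in\Sigma$.

In both cases $y^+-y^->\rho\max|y^\pm-y_0|$. The interval $H$ lies on one side of $y_0$, at distance at least $\Delta$. So it contains a term of the geometric sequence based at $y_0$. ∎

*3) The size of the powers.* A bounded semilinear set $A\subset\mathbb R^2$ has a coarsest decomposition by vertical lines with the following property. In each open slab, the components of its fibres have affine endpoints, each consistently included or excluded. Call the abscissae of these lines *breaks*, and let $|A|$ be their number.

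Over each slab or break, the components form trapezoids, possibly degenerate. For a power of $\tilde E$ there are at most $g=|G|$ of them.

**Lemma 5.** *If $A$ and $B$ are positive powers of $\tilde E$, and $k=|A|+|B|+2$, then their composition has $O(g^7k\log(gk))$ breaks.*

*Proof.* Since $A$ is symmetric, the composition is $\bigcup_yA_y\times B_y$. Cut the $y$-axis at the breaks of $A$ and $B$. Cut it also wherever a nonconstant fibre endpoint of $B$ takes a value in $G$. This gives $O(g^2k)$ pieces. By Lemma 4, over each piece every trapezoid of $B$ has a fixed point of $G$ in all its fibres.

Compose each such trapezoid with each trapezoid of $A$ over the same piece. We get $k'=O(g^4k)$ convex sets, each defined by a bounded number of linear inequalities. Each has an associated point of $G$ that belongs to all its nonempty vertical sections.

Group these sets by their associated point. The union of a group has intervals as sections. It is bounded by the upper and lower envelopes of $O(k')$ segments, and such an envelope has $O(k'\log k')$ vertices [17].

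Cut at the vertices of all envelopes and of all the convex sets. Between consecutive cuts, inclusion of the boundary is constant, and the at most $2g$ bounding segments cross $O(g^2)$ times. There are thus $O(g^3k'\log k')$ breaks in all. ∎

*4) The algorithm.* Compute $\tilde E^{K-1}$ by binary powering, with $O(\log K)$ compositions. After each composition, pass to the coarsest decomposition. By Lemma 5, every intermediate set has $2^{\mathrm{poly}(N)}$ trapezoids.

One composition can be computed in space polylogarithmic in the length of its input. Enumerate pairs of trapezoids to obtain candidate bounding lines, and pairs of these lines to obtain candidate breaks. Whether a candidate break or trapezoid occurs in the coarsest decomposition is decided by membership tests at sample points of the cells of their arrangement. Each such test enumerates tuples of input items of bounded size and uses a bounded number of arithmetic operations per tuple.

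Every output number is likewise a fixed rational expression in boundedly many input numbers. Bit lengths therefore grow by a constant factor per composition, and they remain $2^{\mathrm{poly}(N)}$.

Each stage thus needs $\mathrm{poly}(N)$ space. We do not store the intermediate results, but recompute their bits on demand. As there are $O(\log K)$ stages, the total space is polynomial. The final test against $\mathcal L_s\times\mathcal L_g$ is of the same kind.

Adding isolated objects does not affect the lower bounds of Sect. IV. We arrive at:

**Theorem 4.** *The Minimum Transfer Problem is PSPACE-complete for $n=1$ and NEXP-complete for every fixed $n\ge2$.*

## VI. Generality of the results

The lower bounds do not depend on the finer conventions about the objects. In our scenes the robot never touches two objects at once, so $m$ is irrelevant. The paths of Proposition 2(ii,iii) use neither sliding in transit nor contact of an object with an obstacle or another object. Theorems 1–3 therefore remain true if these are forbidden. By Proposition 2(iii), all the instances are solvable, and their difficulty lies entirely in the number of transfers.

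By the time hierarchy theorems, the two-object problem is not in NP. Moreover, for some $c>0$, every deterministic algorithm for it takes time at least $2^{N^c}$ on infinitely many inputs. In particular, no weighted manipulation graph computable in polynomial time can have $\mathrm{opt}$ as its start-to-goal distance on all instances. For one object the same holds unless $\mathrm P=\mathrm{PSPACE}$.

The construction also bears on convergence guarantees for sampling-based planners that are stated in terms of clearance. Take a positive instance of Sect. IV-C and any optimal path. In the last step of the first register, (6) gives $e_{11}\le\nu_T\le\kappa\sigma$. By (3), the robot then passes within $O(2^{-W^2})$ of an obstacle. For a fixed tile set, the scene has length polynomial in $\log W$. So every optimal path can have doubly exponentially small clearance, although the paths of Proposition 2(iii) need only clearance of order $\varepsilon$.

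The proofs do use nonconvex bodies and passages whose width is exponentially small in the input length. They give no lower bound for disks, for convex bodies, or for coordinates written in unary.

## VII. Conclusion

We have determined the complexity of minimizing the number of transfers for any fixed number of translating polygons. With one object, the freedom to adjust a grasp slightly makes feasibility easy and keeps optimization within polynomial space. With two objects, these adjustments can be played against each other, and optimization becomes complete for nondeterministic exponential time.

Two questions remain open. The first is how well the minimum can be approximated with a single object. The second is whether the problem becomes tractable when the robot and the objects are convex.
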